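\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bt}{\overline\tau}
\newcommand{\av}[1]{\left[#1\right]_\omega}

\title{A delay threshold for consensus in large Cucker-Smale systems with bounded degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pignotti and Tr\'elat proved that the Cucker-Smale model with a bounded symmetric potential and Fiedler number at least $\gamma$ reaches consensus at a rate independent of the number $N$ of agents, for delays below a multiple of $\gamma$. We determine how far this extends when only the total weight (degree) of each agent is bounded, by $1$. The uniform rate persists for delays up to $\sqrt\gamma/4$, and this order is optimal. For constant delays $C\sqrt\gamma\le\tau\le1$ and infinitely many $N$, we construct Cucker-Smale systems, with nonmonotone potentials depending on $N$, whose consensus time is at least $N^{c\tau/\sqrt\gamma}$. For general symmetric time-dependent weights, small $\gamma$ and any delay bound $\bt\ge C\sqrt\gamma$, we prove that the growth exponent in $N$ of the worst consensus time equals $\bt/\sqrt\gamma+\min(\bt^3,\bt)/\gamma$ up to absolute constant factors.
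\end{abstract}

\section{Introduction}

Models of collective motion are meant to describe large groups, so one wants to know how the time needed for self-organization depends on the size of the group. In the model of Cucker and Smale \cite{CS}, $N\ge2$ agents with positions $x_i\in\R^d$ and velocities $v_i\in\R^d$ adjust their velocities to one another through symmetric weights. Their disagreement is measured by
$$
V(t)=\frac1{2N^2}\sum_{i,j}|v_i(t)-v_j(t)|^2,\qquad d_V(t)=\max_{i,j}|v_i(t)-v_j(t)|.
$$
Without delay, if the Laplacian of the weights has a spectral gap at least $\gamma$ at all times, then $V(t)\le V(0)e^{-2\gamma t}$, for every $N$ and however the weights vary. We ask how much delay such an estimate can tolerate.

\paragraph{The delayed model.}
We study the system
\begin{equation}\label{model}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\sum_{j\ne i}a_{ij}(t)\big(v_j(t-\tau(t))-v_i(t)\big),\qquad i=1,\dots,N,
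\end{equation}
with continuous initial data on $[-\bt,0]$. The delay $\tau(t)\in[0,\bt]$ and the weights $a_{ij}(t)=a_{ji}(t)\ge0$ are measurable, and $a_{ii}=0$. The Cucker-Smale weights of Pignotti and Tr\'elat \cite{PT} are
\begin{equation}\label{CSw}
a_{ij}(t)=\frac\lambda N\,\psi\big(|x_i(t-\tau(t))-x_j(t-\tau(t))|\big),
\end{equation}
where $\lambda>0$ and the potential $\psi:[0,\infty)\to(0,1]$ is continuous.

Let $L(t)$ be the Laplacian, $(Lf)_i=\sum_ja_{ij}(f_i-f_j)$. Its second smallest eigenvalue $\mu(t)$ is the Fiedler number. Our structural assumption is that, for some $\gamma\in(0,1]$,
\begin{equation}\label{struct}
\max_i\sum_ja_{ij}(t)\le1\qquad\text{and}\qquad\mu(t)\ge\gamma\qquad\text{for all }t\ge0.
\end{equation}
The first condition bounds the degrees. It is the normalization used in \cite[Section 3]{PT}. A bound $D$ on the degrees reduces to it by rescaling time, which replaces $(\gamma,\bt)$ with $(\gamma/D,D\bt)$. For \eqref{CSw} one may always take $D=\lambda$, but the degrees are much smaller than $\lambda$ when each agent interacts mostly with a small part of the group.

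We use the standard maximum principle (see, e.g., \cite[Lemma 3.1]{RC}): if the projections of all velocities on some direction lie in an interval during $[t-\bt,t]$, they remain in it afterwards. In particular,
$$
\Omega(t)=\max\big\{|v_i(s)-v_j(s')|\ :\ 1\le i,j\le N,\ s,s'\in[t-\bt,t]\big\}
$$
is nonincreasing.

\begin{Definition}
The \emph{consensus time} of a solution is $\sup\{t\ge0: d_V(t)>\Omega(0)/4\}$, with $\sup\emptyset=0$. Let $T_N(\gamma,\bt)$ be its supremum over all delays, weights and solutions of \eqref{model} satisfying \eqref{struct}. The \emph{consensus exponent} is
$$
\kappa(\gamma,\bt)=\limsup_{N\to\infty}\frac{\log(1+T_N(\gamma,\bt))}{\log N}.
$$
\end{Definition}

\paragraph{State of the art.}
A lower bound on the Fiedler number was used in \cite{EHS} for a model in which $v_i$ is delayed too, so that the alignment force conserves momentum. For \eqref{model}--\eqref{CSw} with $\lambda=1$, \cite[Theorem 2.1]{PT} gives exponential decay of $V$, at a rate independent of $N$, when
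$$
\bt^2e^{\bt}<\frac{\gamma^2\,(1-\sup|\tau'|)}{2(2+\gamma^2)}.
$$
This requires $\bt<\gamma/2$.

Later work removed smallness conditions on transmission delays. Rodriguez Cartabia \cite{RC} proved flocking for every constant delay, and Continelli \cite{Co} treated variable delays. The rate in \cite{RC} is independent of $N$, but it relies on a lower bound for every individual weight. For incomplete networks, consensus is also known to survive arbitrary bounded delays under suitable connectivity assumptions \cite{PC,CCP}. The rate in \cite{CCP} deteriorates with $N$. These results do not say whether \eqref{struct} gives a rate independent of $N$, and we know of no earlier example in which it does not.

The closest counterexamples concern undelayed averaging and random walks on changing graphs. Fluctuating degrees can make these exponentially slow \cite{AKL,OT}. Huang \cite{Hu} slows the merging of two walks by creating drifts toward the two ends of a segment. Sauerwald and Zanetti \cite{SZ} construct changing expanders on which transition probabilities remain far from uniform. We borrow from these works the idea of two traps protected by a drift. Their mechanism is a changing invariant measure, which is not available here because $L(t)$ is symmetric. Our drift is created by the delay, through the loss of momentum conservation pointed out in \cite{PT}:
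\begin{equation}\label{momentum}
\frac d{dt}\sum_iv_i(t)=\sum_j\Big(\sum_ia_{ij}(t)\Big)\big(v_j(t-\tau(t))-v_j(t)\big).
\end{equation}
An agent whose degree oscillates together with its velocity can thus act as a steady sink of momentum.

\paragraph{Results and structure of the paper.}
Throughout, $c$ and $C$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$. We set
$$
\Theta(\gamma,\bt)=\frac{\bt}{\sqrt\gamma}+\frac{\min(\bt^3,\bt)}{\gamma}.
$$
We prove that $\kappa=0$ for $\bt\le\sqrt\gamma/4$, and that $\kappa\asymp\Theta$ for $\gamma\le c$ and $\bt\ge C\sqrt\gamma$. There are therefore three regimes above the threshold:
$$
\kappa(\gamma,\bt)\asymp
\begin{cases}
\bt/\sqrt\gamma&\text{if }C\gamma^{1/2}\le\bt\le\gamma^{1/4},\\
\bt^3/\gamma&\text{if }\gamma^{1/4}\le\bt\le1,\\
\bt/\gamma&\text{if }\bt\ge1.
\end{cases}
$$

Section \ref{S2} treats small delays by refining the argument of \cite{PT}. Section \ref{S3} proves the upper bound for all delays. Section \ref{S4} shows that the order $\sqrt\gamma$ of the threshold is optimal, even for weights of the form \eqref{CSw}. Section \ref{S5} gives the lower bound in the last two regimes, with weights prescribed as functions of time. Section \ref{S6} lists the questions left open.

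In the examples of Section \ref{S4}, $\psi$ is not monotone, and $\lambda\to\infty$ with $N$ while the degrees stay below $1$. The growth of $\lambda$ is unavoidable: for fixed $\lambda$, the consensus time is bounded uniformly in $N$ for every $\bt$ (Remark \ref{dense}). So a rate independent of $N$ survives if one drops the smallness of the delay in \cite[Theorem 2.1]{PT}, or if one replaces the bound on the weights by a bound on the degrees. It does not survive both changes.

\section{Uniform consensus for small delays: $L^2$ analysis}\label{S2}

\subsection{The main result}

We write $\|\cdot\|$ for the Euclidean norm on $(\R^d)^N$.

\begin{Theorem}\label{small}
Assume \eqref{struct} and $\bt\le\sqrt\gamma/4$. Every solution of \eqref{model} with initial velocities in $H^1(-\bt,0)$ satisfies
\begin{equation}\label{L2}
V(t)\le\Big(V(0)+\frac1{4N}\int_{-\bt}^0\|\dot v(s)\|^2ds\Big)e^{-\gamma t/2},\qquad t\ge0.
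\end{equation}
Moreover $T_N(\gamma,\bt)\le\bt+2\gamma^{-1}\log(32N)$, so that $\kappa(\gamma,\bt)=0$.
\end{Theorem}

\subsection{Proof of Theorem \ref{small}}

We use a functional of the type introduced in \cite{PT}. The gain comes from bounding the acceleration by the dissipation instead of the variance. Set
$$
w_i=v_i-\frac1N\sum_jv_j,\qquad E=\langle Lv,v\rangle,\qquad Q(t)=\int_{t-\bt}^t\|\dot v(s)\|^2ds .
$$
Then $\|w\|^2=NV$ and $E\ge\gamma\|w\|^2$. The matrix $(a_{ij})$ has norm at most $1$, and $0\le L\le2$. Hence $\|\dot v+Lv\|^2\le\bt Q$ and $\|Lv\|^2\le2E$. It follows that
$$
\|\dot v\|^2\le4E+2\bt Q,\qquad
\frac d{dt}\|w\|^2\le-2E+2\|w\|\sqrt{\bt Q}\le-\frac32E+\frac{2\bt}\gamma Q .
$$
Let $\beta=4\bt/\gamma$ and $\mathcal L(t)=\|w(t)\|^2+\beta\int_{t-\bt}^t\int_s^t\|\dot v(\sigma)\|^2d\sigma\,ds$. Since $\mathcal L\le\|w\|^2+\beta\bt Q$, we get
$$
\dot{\mathcal L}\le-\Big(\frac32-\frac{16\bt^2}\gamma\Big)E-\beta\Big(\frac12-2\bt^2\Big)Q\le-\frac12E-\frac38\beta Q\le-\frac\gamma2\mathcal L .
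$$
As $\beta\bt\le1/4$, this gives \eqref{L2}.

For continuous data we apply \eqref{L2} from time $\bt$ on. We have $V(\bt)\le\Omega(0)^2/2$, and $|\dot v_i|\le\Omega(0)$ for $t>0$. Thus $d_V(t)^2\le2NV(t)\le2N\Omega(0)^2e^{-\gamma(t-\bt)/2}$ for $t\ge\bt$, which gives the bound on $T_N$. \qed

\section{Consensus for arbitrary delays: negative powers}\label{S3}

\subsection{The main result}

\begin{Theorem}\label{upper}
There is an absolute constant $C$ such that, under \eqref{struct}, every solution of \eqref{model} satisfies
$$
\Omega(t+T_*)\le\tfrac14\,\Omega(t)\quad\text{for all }t\ge0,\qquad\text{where }T_*=\gamma^{-1}N^{C(1+\Theta(\gamma,\bt))}.
$$
In particular, $\kappa(\gamma,\bt)\le C(1+\Theta(\gamma,\bt))$.
\end{Theorem}

\subsection{Proof of Theorem \ref{upper}}

It suffices to treat $t=0$. After a projection and an affine change, we may assume that the $v_i$ are scalar, with initial values in $[0,1]$. Set
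$$
\delta=\max(\bt,\sqrt\gamma),\quad A=\min(\delta^2,1),\quad C_1=1025,\quad C_0=960\,C_1,\quad K=C_0\Big(\frac\delta{\sqrt\gamma}+\frac{\delta A}\gamma\Big).
$$
Then $A\ge\gamma$ and $C_0\max(1,\delta)\le K\le C_0(2+\Theta(\gamma,\bt))$. We extend the data to $[-\delta,0]$ by constants and regard $\delta$ as the bound on the delay.

As in Moser's method for parabolic equations \cite{Mo}, we follow a small negative power of a positive solution. Let $\eta>0$, and let $f$ be one of the two solutions $v+\eta$ and $1-v+\eta$. With $\chi(y)=\max(-1,\min(y,1))$, define
$$
u_i=f_i^{-1/K},\qquad y_{ij}(t)=\log\frac{f_j(t-\tau(t))}{f_i(t)},
$$
$$
p_i=\sum_ja_{ij}\chi(y_{ij}),\qquad h_i=\sum_ja_{ij}\big(e^{y_{ij}}-1-\chi(y_{ij})\big).
$$
Then
\begin{equation}\label{udot}
K\dot u_i=-u_i(p_i+h_i),\qquad|p_i|\le1,\qquad h_i\ge\frac12\sum_ja_{ij}(y_{ij})_+^2 .
\end{equation}
We introduce the averages
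$$
U=\frac1N\sum_iu_i,\qquad P=-\frac1N\sum_iu_ip_i,\qquad G=\frac1N\sum_iu_ih_i,\qquad W=\frac KN\sum_i|\dot u_i|,
$$
and $\mathcal E=\frac1N\langle L\sqrt u,\sqrt u\rangle=\frac1N\sum_{i,j}a_{ij}(\sqrt{u_i}-\sqrt{u_j})_+^2$. We have $K\dot U=P-G$, $W\le U+G$ and $|P|\le U\le U_*:=\eta^{-1/K}$. Integration gives
\begin{equation}\label{initial}
\int_0^\delta G\le2KU_*,\qquad\int_0^\delta W\le3KU_*.
\end{equation}
We write $IF(t)=\int_{t-\delta}^tF$.

\begin{Lemma}\label{three}
For almost every $t\ge\delta$,
$$
P\le2\,IW,\qquad W\le G+P+3\sqrt{UG},\qquad
\mathcal E\le\frac2{K^2}G+\frac{3\delta^2}{K^2}U+\frac{14}K\,IG .
$$
\end{Lemma}

\begin{proof}
Write $t'=t-\tau(t)$ and $\Phi(u,u')=u\,\chi(K\log(u/u'))$, so that $NP=-\sum_{i,j}a_{ij}\Phi(u_i(t),u_j(t'))$. The function $\Phi$ is Lipschitz in $u'$ with constant $Ke^{1/K}\le2K$, and $\Phi(u,u')+\Phi(u',u)\ge0$. By the symmetry of the weights,
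$$
NP\le2K\sum_{i,j}a_{ij}|u_j(t)-u_j(t')|\le2N\,IW .
$$

Next, $|\chi|=2\chi_+-\chi$ gives $W\le G+P+\frac2N\sum_{i,j}a_{ij}u_i(y_{ij})_+$. By the Cauchy-Schwarz inequality and \eqref{udot}, the last term is at most $2\sqrt{2UG}$.

For the third inequality, first note that
$$
\sqrt{u_i(t)}-\sqrt{u_j(t')}=\sqrt{u_i(t)}\,\big(1-e^{-y_{ij}/(2K)}\big)\le\sqrt{u_i(t)}\,\frac{(y_{ij})_+}{2K}.
$$
On $[t',t]$, the function $q_j(s)=u_j(s)\exp(-\frac1K\int_s^tp_j)$ satisfies $K\dot q_j=-q_jh_j\ge-2u_jh_j$, because $\delta/K\le1/2$. Therefore $u_j(t')\le e^{\delta/K}\big(u_j(t)+\frac2KI(u_jh_j)\big)$, and
$$
\sqrt{u_j(t')}-\sqrt{u_j(t)}\le\frac\delta K\sqrt{u_j(t)}+\frac32\Big(\frac2KI(u_jh_j)\Big)^{1/2}.
$$
We add these two bounds, use $(X+Y+Z)^2\le3(X^2+Y^2+Z^2)$, and sum against $a_{ij}/N$.
\end{proof}

\begin{Lemma}\label{decay}
Let $T>\delta$. Let $J$ be the set of times in $[\delta,T]$ at which $U\ge100$ and $f_i\ge1/2$ for at least $N/2$ indices. If $|J|\ge(T-\delta)/2$, then
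$$
U(T)\le3U_*\exp\big(-C_1A(T-\delta)/K\big).
$$
\end{Lemma}

\begin{proof}
Set $\rho=\frac{C_1A}K(4\cdot\mathbf 1_J-1)$, $\omega(t)=\exp\int_\delta^t\rho$, and $\av F=\int_\delta^T\omega F$. Since $\delta|\rho|\le1/2$, Fubini's theorem gives
\begin{equation}\label{fubini}
\av{IF}\le2\delta\Big(\av F+\int_0^\delta F\Big)\qquad\text{for }F\ge0.
\end{equation}

We first claim that
\begin{equation}\label{Pbound}
\av P\le\tfrac12\av G+1024A\av U+KU_* .
\end{equation}
If $\delta\ge1/32$, this follows from $P\le U$. If $\delta<1/32$, put $X=4\delta(\av W+3KU_*)$. Lemma \ref{three}, \eqref{initial} and \eqref{fubini} give $\av P\le X$. Using the bound on $W$ and $12\delta\sqrt{UG}\le G/4+144\delta^2U$, we obtain
$$
X\le\tfrac18X+\tfrac38\av G+144\delta^2\av U+\tfrac38KU_*,
$$
which implies \eqref{Pbound}.

We now bound $\av G$ from below. On $J$, at least half of the $u_i$ are at most $2$. Hence $\frac1N\sum_i\sqrt{u_i}\le\sqrt2+\sqrt{U/2}\le\sqrt{3U/4}$, and \eqref{struct} gives $\mathcal E\ge\gamma U/4$ on $J$. With $b=2/K^2+28\delta/K$, Lemma \ref{three}, \eqref{initial} and \eqref{fubini} yield
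$$
\frac\gamma4\av{\mathbf 1_JU}\le b\av G+\frac{3\delta^2}{K^2}\av U+2bKU_* .
$$
The choice of $K$ gives $bA\le30\gamma/C_0$, and $3\delta^2/(K^2b)\le\min(3\delta^2/2,\delta/K)\le2A$. Dividing by $b$, we find
$$
\av G\ge8C_1A\av{\mathbf 1_JU}-2A\av U-2KU_* .
$$
Together with \eqref{Pbound}, this gives $\av{P-G}\le-K\av{\rho U}+2KU_*$. Since $K\frac d{dt}(\omega U)=\omega(K\rho U+P-G)$, we conclude that $\omega(T)U(T)\le3U_*$. Finally, $\log\omega(T)\ge C_1A(T-\delta)/K$.
\end{proof}

To prove the theorem, take
$$
\eta=(200N)^{-K},\qquad T=\delta+(K/A)\log N,
$$
so that $U_*=200N$. Suppose that $U\ge100$ on $[\delta,T]$ for both choices of $f$. At each time, at least half of the $v_i$ are $\ge1/2$, or at least half are $\le1/2$. So Lemma \ref{decay} applies to one of the two choices, and gives $U(T)\le600N^{1-C_1}<100$. This is a contradiction.

After exchanging $v$ and $1-v$ if necessary, there is thus $t_1\le T$ with $U(t_1)<100$ for $f=v+\eta$. Then $u_i(t_1)\le100N$, and so $v_i(t_1)\ge\eta$, for every $i$. Since $\dot v_i\ge-v_i$, we have $v_i\ge e^{-\delta}\eta$ on $[t_1,t_1+\delta]$, hence at all later times.

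The interval containing the velocities has therefore shrunk by a factor $1-e^{-\delta}\eta$ in time $T+\delta$. We repeat this $\lceil2e^\delta/\eta\rceil$ times. The total time is at most
$$
3e^\delta(200N)^K\big(2\delta+K\gamma^{-1}\log N\big)\le\gamma^{-1}N^{CK},
$$
and the theorem follows. \qed

\begin{Remark}\label{dense}
Suppose in addition that $a_{ij}\le\lambda/N$, with $\lambda\ge1$. Then $N$ can be replaced by $N_*=4\lambda/\gamma$ in the definition of $T_*$.

To see this, define $\eta$ and $T$ with $N_*$ in place of $N$. The bound $U(t_1)<100$ now gives $v_j(t_1)\ge\eta$ for all but $N/N_*$ indices. Testing $L$ on a coordinate vector shows that each degree is at least $\gamma/2$, and the exceptional indices contribute at most $\gamma/4$ to it. Hence $\dot v_i\ge-v_i+\frac\gamma4e^{-\delta-1}\eta$ on $[t_1+\delta,t_1+\delta+1]$ for every $i$. At the end of this interval all $v_i$ are at least $\frac\gamma8e^{-\delta-1}\eta$, and we conclude as before.
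\end{Remark}

\section{Slow consensus above the threshold: a Cucker-Smale example}\label{S4}

\subsection{The main result}

\begin{Theorem}\label{example}
There are absolute constants $c,C>0$ with the following property. Let $d=1$, and let the delay be a constant $\tau=\bt$ with $C\sqrt\gamma\le\tau\le1$. For infinitely many $N$ there exist $\lambda>0$, a continuous potential $\psi:[0,\infty)\to(0,1]$, and a solution of \eqref{model}--\eqref{CSw} with smooth initial data, such that \eqref{struct} holds for all $t\ge0$,
\begin{equation}\label{tame}
V(0)>0,\qquad\frac1N\int_{-\tau}^0\|\dot v(s)\|^2ds\le V(0),
\end{equation}
and
\begin{equation}\label{slow}
V(t)\ge\tfrac14V(0),\qquad d_V(t)\ge\tfrac12\Omega(0)\qquad\text{for }0\le t\le N^{c\tau/\sqrt\gamma}.
\end{equation}
\end{Theorem}

In particular, for these delays no estimate of the form \eqref{L2} holds with a prefactor and a positive rate depending only on $\gamma$ and $\tau$.

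\subsection{Proof of Theorem \ref{example}}

We construct an exact solution with prescribed weights, and then find a potential that produces them. The solution is a chain of groups, called stations. Between consecutive stations we place four groups of shuttles, whose velocities and degrees oscillate with period $2\tau$. By \eqref{momentum}, the shuttles absorb momentum. The four phases make the oscillations invisible to the stations.

For $\sigma=0,1,2,3$ and $\rho\in[0,1/50]$, set $\theta_\sigma=\pi t/\tau+\sigma\pi/2$ and
$$
s_\sigma=\frac12+\frac\tau{100}\sin\theta_\sigma,\qquad q_\sigma=\frac12+\frac14\sin\theta_\sigma,
$$
$$
\alpha_\sigma=\dot s_\sigma+\rho+q_\sigma(s_\sigma+\rho\tau),\qquad\beta_\sigma=q_\sigma-\alpha_\sigma .
$$
These definitions give the identity
\begin{equation}\label{shuttle}
\dot s_\sigma+\rho=\alpha_\sigma(1-s_\sigma-\rho\tau)-\beta_\sigma(s_\sigma+\rho\tau).
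\end{equation}

\begin{Lemma}\label{gadget}
We have $\alpha_\sigma,\beta_\sigma\in[1/20,9/20]$. The quantities
$$
\Phi^-(\rho)=\sum_\sigma\beta_\sigma(t)\big(s_\sigma(t-\tau)-\rho\tau\big),\qquad
\Phi^+(\rho)=\sum_\sigma\alpha_\sigma(t)\big(1-s_\sigma(t-\tau)+\rho\tau\big)
$$
are independent of $t$ and continuous in $\rho$. They satisfy $1/20\le\Phi^-\le1$ and $\Phi^+\ge(1+\tau/100)\Phi^-$.
\end{Lemma}

\begin{proof}
Both $q_\sigma s_\sigma$ and $q_\sigma(1-s_\sigma)$ lie in $[0.1225,0.3825]$. Also $|\dot s_\sigma|\le0.032$ and $0\le\rho(1+q_\sigma\tau)\le0.035$. This gives the bounds on $\alpha_\sigma$ and $\beta_\sigma$. The bounds on $\Phi^-$ follow, since $s_\sigma-\rho\tau\in[0.47,0.51]$.

Each of $\Phi^\pm$ is the sum of the values of one trigonometric polynomial of degree at most $3$ at the four equally spaced points $\theta_\sigma$. It is therefore independent of $t$. Finally, $s_\sigma(t)-s_\sigma(t-\tau)=\frac\tau{50}\sin\theta_\sigma$, so
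$$
\Phi^+-\Phi^-=\sum_\sigma\Big(\dot s_\sigma+\rho+2q_\sigma\rho\tau+\frac\tau{50}q_\sigma\sin\theta_\sigma\Big)=4\rho(1+\tau)+\frac\tau{100}.\qedhere
$$
\end{proof}

\paragraph{The network.}
Let $m,p\ge1$ be integers, $M=pm$ and $n_k=2^{\lfloor k/m\rfloor}$. We take stations $B_k$ of $50n_k$ agents for $0\le k\le M$, and shuttle groups $S_{k,\sigma}$ of $n_k$ agents for $0\le k<M$. We also take a mirror copy $B_k'$, $S_{k,\sigma}'$ of every group. The number of agents satisfies $2^p\le N\le216\,m\,2^p$.

A \emph{link of strength $w$} between groups $H$ and $H'$ gives weight $w/(|H||H'|)$ to each pair in $H\times H'$. If velocities are constant on each group, \eqref{model} becomes
\begin{equation}\label{groups}
|H|\,\dot v_H(t)=\sum_{H'}w_{HH'}(t)\big(v_{H'}(t-\tau)-v_H(t)\big).
\end{equation}
We link $S_{k,\sigma}$ to $B_k$ and to $B_{k+1}$, do the same in the mirror copy, and link $B_M$ to $B_M'$.

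\begin{Lemma}\label{gap}
Suppose that the links of $S_{k,\sigma}$ and $S'_{k,\sigma}$ have strengths in $[n_k/20,9n_k/20]$, that the central link has strength in $[n_M/3,2n_M/3]$, and that all other weights lie in $[0,1/(10N)]$. Then all degrees are at most $1$, and $\mu\ge1/(C_2m^2)$ for an absolute constant $C_2$.
\end{Lemma}

\begin{proof}
The links contribute at most $9/10$ to the degree of a shuttle agent, and at most $1/10$ to that of a station agent. The other weights contribute at most $1/10$.

Let $f\in\R^N$ and $E=\langle Lf,f\rangle$. Let $f_H$ and $\operatorname{Var}_H$ be the mean and the variance of $f$ on a group $H$. A link of strength $w$ contributes $w\big((f_H-f_{H'})^2+\operatorname{Var}_H+\operatorname{Var}_{H'}\big)$ to $E$. Every group $H$ has a link of strength at least $|H|/1000$. So each of
$$
\sum_H|H|\operatorname{Var}_H,\quad\sum_{k,\sigma}n_k(f_{S_{k,\sigma}}-f_{B_k})^2,\quad\sum_{k<M}n_k(f_{B_{k+1}}-f_{B_k})^2,\quad n_M(f_{B_M}-f_{B_M'})^2
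$$
is at most $CE$, and likewise for the mirror copy. Since $n_k/n_l\le2^{1-(l-k)/m}$ for $l\ge k$,
$$
\sqrt{n_k}\,|f_{B_k}-f_{B_M}|\le\sqrt2\sum_{l=k}^{M-1}2^{-(l-k)/(2m)}\sqrt{n_l}\,|f_{B_{l+1}}-f_{B_l}| .
$$
Young's convolution inequality gives $\sum_kn_k(f_{B_k}-f_{B_M})^2\le Cm^2E$, and likewise for the mirror copy. Combining these bounds with $N\le216\,m\,n_M$, we get $\sum_i(f_i-f_{B_M})^2\le C_2m^2E$.
\end{proof}

We fix $m=\lfloor(C_2\gamma)^{-1/2}\rfloor$. If the constant $C$ in the theorem is large enough, then $m\tau\ge200$ and $m\ge\frac12(C_2\gamma)^{-1/2}$.

\paragraph{The exact solution.}
Set $F_0=50$. For $0\le k<M$, define $g_k\ge50$ and $F_{k+1}$ recursively by
\begin{equation}\label{flux}
n_kg_k\Phi^-(1/g_k)=F_k,\qquad F_{k+1}=50n_{k+1}+n_kg_k\Phi^+(1/g_k).
\end{equation}
Such a $g_k$ exists by the intermediate value theorem, because $F_k\ge50n_k$ and $1/20\le\Phi^-\le1$. Lemma \ref{gadget} gives $F_{k+1}\ge(1+\tau/100)F_k\ge2^{\tau/100}F_k$. Put $Z=F_M/n_M\ge50$ and $T=Z/4$. For all large $p$ we have $N\le4^p$, and so
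\begin{equation}\label{Tlarge}
T\ge2^{p(m\tau/100-1)}\ge N^{m\tau/400}\ge N^{c\tau/\sqrt\gamma}.
\end{equation}

For $-\tau\le t\le T$, define
$$
v_{B_k}(t)=t-Z-\sum_{l=k}^{M-1}g_l,\qquad v_{S_{k,\sigma}}(t)=v_{B_k}(t)+g_ks_\sigma(t),
$$
and give each mirror group the opposite velocity. For $0\le t\le T$, link $S_{k,\sigma}$ to $B_k$ with strength $n_k\beta_\sigma(t)$ and to $B_{k+1}$ with strength $n_k\alpha_\sigma(t)$, both evaluated at $\rho=1/g_k$. Use the same strengths in the mirror copy. Give the central link the strength $F_M/(2Z-2t+\tau)$. All these strengths lie in the ranges of Lemma \ref{gap}.

For a shuttle group, \eqref{groups} is \eqref{shuttle} multiplied by $n_kg_k$. For the station $B_k$, the left-hand side of \eqref{groups} is $50n_k$. On the right-hand side, the groups $S_{k,\sigma}$ (or the central link, if $k=M$) contribute $F_k$. If $k\ge1$, the groups $S_{k-1,\sigma}$ contribute $-n_{k-1}g_{k-1}\Phi^+(1/g_{k-1})$. By \eqref{flux}, we have an exact solution on $[0,T]$.

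Each $|v_i(t)|$ is the sum of $Z-t$, a nonnegative constant and, for a shuttle, $g_k(1-s_\sigma(t))$. Consequently $|v_i(t)|\ge0.7\,|v_i(t')|$ for all $t,t'\in[-\tau,T]$, and $|\dot v_i(t)|\le|v_i(0)|$. By the mirror symmetry, $V=\frac1N\sum_iv_i^2$ and $d_V=2\max_i|v_i|$. This proves \eqref{tame}, and shows that $V(t)\ge0.49\,V(0)$ and $d_V(t)\ge0.7\,\Omega(0)$ on $[0,T]$.

Now give a weight $\nu\in(0,1/(10N)]$ to all unlinked pairs of agents, keeping the same initial velocities. Velocities remain constant on each group. By continuous dependence, for small $\nu$ the two inequalities in \eqref{slow} hold on $[0,T]$, and any two linked groups still have different velocities at every time of $[-\tau,T]$. We fix such a $\nu$ and call this solution $v$.

\paragraph{The potential.}
By Theorem \ref{upper}, there is $\Gamma<\infty$ such that $\int_{-\tau}^td_V\le\Gamma$ for every $t$ and every solution with our initial velocities whose weights satisfy \eqref{struct} on $[0,t]$. Fix $R>2\Gamma$, number the groups $H_1,H_2,\dots$, and set
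$$
x_i(t)=2^kR+\int_0^tv_i(s)\,ds\qquad\text{for }i\in H_k,\quad-\tau\le t\le T.
$$
The numbers $2^k-2^l$ with $k>l\ge1$ are distinct even integers. So the closed intervals $I_{kl}$ of radius $R/2$ centred at $(2^k-2^l)R$ are disjoint from one another and from $[0,R/2]$. The distance between $H_k$ and $H_l$ lies in $I_{kl}$.

If $H_k$ and $H_l$ are linked, their distance at time $t-\tau$ is a strictly monotone function of $t\in[0,T]$. On its range, define $\phi$ to be the weight that the link gives to a pair at time $t$. Extend $\phi$ to the rest of $I_{kl}$ by its endpoint values. Set $\phi=\nu$ on $[0,R/2]$ and on the intervals of unlinked groups. Extend $\phi$ to a positive, bounded, continuous function on $[0,\infty)$, and put
$$
\lambda=N\sup\phi,\qquad\psi=\phi/\sup\phi .
$$

By the method of steps, \eqref{model}--\eqref{CSw} has a unique global solution with our initial data. It coincides with $(x,v)$ up to time $T$, so \eqref{slow} follows from \eqref{Tlarge}. As long as every distance stays in its interval, the weights satisfy the hypotheses of Lemma \ref{gap}, hence \eqref{struct}. During that time every distance differs from its value at time $0$ by at most $\Gamma<R/2$. No distance can therefore leave its interval, and \eqref{struct} holds for all $t\ge0$. \qed

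\section{The consensus exponent: switching weights}\label{S5}

\subsection{The main result}

\begin{Theorem}\label{exponent}
There are absolute constants $c,C>0$ such that, for $0<\gamma\le c$ and $\bt\ge C\sqrt\gamma$,
$$
c\,\Theta(\gamma,\bt)\le\kappa(\gamma,\bt)\le C\,\Theta(\gamma,\bt).
$$
The lower bound is attained with the constant delay $\bt$, in dimension $d=1$.
\end{Theorem}

\subsection{Proof of Theorem \ref{exponent}}

The upper bound follows from Theorem \ref{upper}, since $\Theta\ge1$. Write $\tau=\bt$. If $\tau\le\gamma^{1/4}$, then $\Theta\le2\tau/\sqrt\gamma$, and the lower bound follows from Theorem \ref{example}. We may thus assume that $\tau>\gamma^{1/4}$, in which case $\Theta\le2\min(\tau^3,\tau)/\gamma$.

In the construction, an agent of rank $j$ has velocity at most about $e^{-\eta j}$. Connectivity is provided by a fraction of order $\gamma$ of the agents, who lose their rank in doing so. The loss is repaired by interactions in triples: two agents gain $\ell_+$ ranks each, while a third loses only $\ell_-<2\ell_+$. The next lemma supplies the parameters of these interactions.

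\begin{Lemma}\label{move}
For every $\tau>0$ there exist $p\in(0,1/4]$, $\eta\ge c\min(\tau^3,\tau)$ and positive integers $\ell,\ell_+,\ell_-$ with
$$
\ell_-\le\min(\ell,2\ell_+-1),\qquad\ell\,\ell_+\le C/\min(\tau^3,1),
$$
such that $y=e^{-p\tau}$ and $z=e^{-\ell\eta}$ satisfy
\begin{equation}\label{moveineq}
z+(1-z)y\le e^{-\ell_+\eta},\qquad1-(1-z)y^2\le z\,e^{\ell_-\eta}.
\end{equation}
\end{Lemma}

\begin{proof}
If $\tau\ge9$, take $p=1/4$, $\eta=\tau/12$, $\ell_+=2$ and $\ell_-=\ell=3$. Then $y=z=e^{-3\eta}$ and $e^\eta\ge2$, which gives \eqref{moveineq}.

If $\tau<9$, let $n=\lceil(1-e^{-\tau/4})^{-1}\rceil$, so that $2\le n\le22/\tau$. Choose $p\le1/4$ with $y=1-1/n$, and set
$$
\ell=4n^2,\qquad\ell_+=4n-1,\qquad\ell_-=8n-3,\qquad\eta=\frac1{32n^3},\qquad x=\ell\eta=\frac1{8n}.
$$
The left-hand sides of \eqref{moveineq} equal $1-(1-e^{-x})/n$ and $z\big(1+(e^x-1)(2n-1)/n^2\big)$. Both inequalities follow from $1+s\le e^s$, because
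$$
\frac{1-e^{-x}}n\ge\frac{x(1-x/2)}n=\Big(4n-\frac14\Big)\eta,\qquad
(e^x-1)\frac{2n-1}{n^2}\le(8n-4)(1+x)\eta\le(8n-3)\eta .\qedhere
$$
\end{proof}

Let $m=\lfloor1/(12\gamma)\rfloor$ and $h=320/m$. Since $\ell\ell_+\le C\gamma^{-3/4}$, we have $m\ge3000\,\ell\ell_+$ for small $\gamma$. Given an integer $M>\ell$, put $n_j=\lceil me^{h(M-j)}\rceil$ for all integers $j\le M$. This sequence is nonincreasing, and
\begin{equation}\label{sizes}
n_{j-\ell}\le\Big(e^{h\ell}+\frac1m\Big)n_j\le\Big(1+\frac1{4\ell_+}\Big)n_j,\qquad\sum_{j=k}^Mn_j\le\frac{4n_k}h .
\end{equation}

\paragraph{The weights.}
The agents form two teams and a hub, each of size $n=6\sum_{j=0}^Mn_j$. The initial velocities are $0$ on the first team, $1$ on the second and $1/2$ on the hub, so $0\le v_i\le1$ at all times. Any two hub agents are joined with weight $1/(4n)$. We describe the weights of the first team. Those of the second are identical.

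Time is divided into rounds, each made of two phases of length $\tau$. At the start of a round, exactly $6n_j$ members of the team have rank $j$, for $0\le j\le M$. The initial ranks are assigned arbitrarily. We select the following disjoint sets.
\begin{itemize}
\item For $0\le j\le M-\ell$, we select $n_j$ triples. Each consists of two \emph{outer} agents of rank $j$ and one \emph{centre} of rank $j+\ell$.
\item For $0\le j\le M$ and for each of the two phases, we select $\lceil10n_j/m\rceil\le20n_j/m$ \emph{guards} of rank $j$.
\end{itemize}
There are enough agents, since $2n_j+n_{j-\ell}+40n_j/m\le6n_j$. A guard is \emph{exposed} from the start of its phase to the end of the round. The nonzero weights are as follows.
\begin{itemize}
\item Every exposed agent is joined to every hub agent with weight $1/(4n)$.
\item Every other member is joined with weight $1/(4m)$ to one guard of the current phase. This guard has the same rank as the member, except that an outer agent of rank $j$ uses a guard of rank $j+\ell$.
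\item During the first phase, each centre is joined to its two outer agents with weight $p$.
\end{itemize}
The guards of rank $j$ serve at most $6n_j+2n_{j-\ell}\le10n_j$ agents in each phase. We can therefore arrange that each guard serves at most $m$ agents.

\begin{Lemma}
These weights satisfy \eqref{struct}.
\end{Lemma}

\begin{proof}
Every degree is at most $3/4$. For $f\in\R^N$, let $\bar f$ be its mean on the hub. Let $E_1$, $E_2$, $E_3$ be the contributions to $\langle Lf,f\rangle$ of the edges inside the hub, between the hub and exposed agents, and between guards and the agents they serve. The sum of $(f_i-\bar f)^2$ over the hub equals $4E_1$. Over the exposed agents it is at most $4E_2$. For any other agent $i$, with guard $g$, we have $(f_i-\bar f)^2\le2(f_i-f_g)^2+2(f_g-\bar f)^2$. So the sum over these agents is at most $8mE_3+8mE_2$. Altogether $\sum_i(f_i-\bar f)^2\le12m\langle Lf,f\rangle$, and $\mu\ge1/(12m)\ge\gamma$.
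\end{proof}

\begin{Lemma}\label{rounds}
Let $r=e^{-\eta(M-\ell)}$. The ranks can be reassigned between rounds so that, for each integer $q\ge0$, every member $i$ of the first team that has rank $j$ in the round starting at time $2q\tau$ satisfies
$$
v_i\le qr+e^{-\eta j}\qquad\text{on }[2q\tau-\tau,\,2q\tau].
$$
\end{Lemma}

\begin{proof}
The claim holds for $q=0$. Assume it for $q$, shift time so that the round is $[0,2\tau]$, and set $w=v-qr\le1$.

Consider a triple with outer rank $j$. During the first phase, its outer agents and its centre satisfy, respectively,
$$
\dot w_i\le\Big(p+\frac1{4m}\Big)(ze^{-\eta j}-w_i),\qquad
\dot w_i\le2p\,(e^{-\eta j}-w_i)+\frac1{4m}(ze^{-\eta j}-w_i).
$$
By scalar comparison, they are bounded on $[0,\tau]$ by
$$
e^{-\eta j}\big(z+(1-z)e^{-pt}\big)\qquad\text{and}\qquad e^{-\eta j}\big(1-(1-z)e^{-2pt}\big),
$$
since both of these functions are at least $ze^{-\eta j}$. Every other unexposed agent of rank $j$ keeps the bound $e^{-\eta j}$ on $[0,\tau]$. This includes the guards of the second phase.

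During the second phase, an unexposed agent sees only the values taken by its guard during $[0,\tau]$. These do not exceed the agent's own bound at time $\tau$, so that bound persists on $[\tau,2\tau]$.

Define provisional ranks by adding $\ell_+$ to the rank of each outer agent, subtracting $\ell_-$ from that of each centre, and resetting all guards to $0$. Other ranks are unchanged. By \eqref{moveineq}, an agent of provisional rank $j'$ satisfies $w_i\le e^{-\eta j'}$ on $[\tau,2\tau]$.

We claim that, for $1\le k\le M-\ell$, the number of agents of rank at least $k$ has not decreased. Let $s=\min(k,\ell_+)$. At least $2sn_k$ outer agents enter this set. A centre that leaves it had a rank in $[\max(k,\ell),k+\ell_--1]$, and there are at most $\min(\ell_-,k)\le2s-1$ such ranks. By \eqref{sizes}, the number of centres that leave is at most
$$
(2s-1)\,n_{k-\ell}\le\big(2s-\tfrac12\big)n_k .
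$$
The number of guards that leave is at most $\frac{40}m\sum_{j=k}^Mn_j\le\frac{160}{mh}n_k=\frac12n_k$. This proves the claim.

Sort the agents by provisional rank, and assign the new ranks in the same order, with multiplicities $6n_j$. By the claim, an agent with new rank $j$ has provisional rank $j'\ge\min(j,M-\ell)$. Hence $e^{-\eta j'}\le e^{-\eta j}+r$, which completes the induction.
\end{proof}

Lemma \ref{rounds} applies equally to $1-v$ on the second team. Comparing agents of rank $M$ in the two teams gives $d_V(2q\tau)\ge1-2(q+1)r$. Since $\Omega(0)=1$, it follows that
$$
T_N(\gamma,\tau)\ge2\tau\Big(\tfrac14e^{\eta(M-\ell)}-2\Big).
$$
Here $N=3n$, and $\log N=hM+O(1)$ as $M\to\infty$ with $\gamma$ and $\tau$ fixed. Therefore
$$
\kappa(\gamma,\tau)\ge\frac\eta h=\frac{\eta m}{320}\ge c\,\frac{\min(\tau^3,\tau)}\gamma\ge\frac c2\,\Theta(\gamma,\tau),
$$
and the theorem is proved. \qed

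\section{Conclusion and further comments}\label{S6}

For symmetric weights with degrees at most $D$ and Fiedler number at least $\gamma$, where $\gamma/D$ is small, the largest delay that guarantees a decay rate independent of $N$ has order $\sqrt\gamma/D^{3/2}$. Beyond it, every finite system still reaches consensus, but the time needed can be a power of $N$. For general symmetric weights we have determined the exponent up to absolute factors. We have not tried to optimize the constants.

\paragraph{Restrictions on the potential.}
The threshold, and the order of the exponent for $C\sqrt\gamma\le\bt\le\gamma^{1/4}$, are attained by weights of the form \eqref{CSw}. The construction of $\psi$ uses the fact that linked groups never exchange the order of their velocities. The weights of Section \ref{S5} need not have this property, and we do not know whether the two larger exponents can be attained with \eqref{CSw}. We also leave open whether a threshold exists for nonincreasing potentials.

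\end{document}
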